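# Non-Adaptive Learning of a Hidden Hypergraph at the Critical Error Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic non-adaptive learning of a hypergraph on $n$ vertices, with at most $s$ edges of size at most $r$, when an adversary may corrupt an α-fraction of the answers. For fixed $r<s$ there is a critical fraction, below which $O(\log n)$ queries suffice and above which learning is impossible for large $n$. We ask how many queries are needed at the critical fraction itself. We prove that the answer is $\Theta(n^2)$ whenever $r+s\ge 6$. Of the four remaining pairs $(s,r)$, two need $\Theta(n)$ queries and one needs $n^{3/2}$ up to a logarithmic factor. For the last we prove only that the answer lies between $\Omega(n^{3/2})$ and $O(n^2)$. The main step concerns dense cover free families: for fixed $r,s\ge1$ with $r+s\ge5$, the smallest family of critical density $r^rs^s/(r+s)^{r+s}$ has size $\Theta(n^2)$.

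**Keywords and phrases** Hidden Hypergraph, Monotone DNF, Group Testing, Dense Cover Free Family, Plotkin Bound

## 1 Introduction

In the hidden hypergraph problem, a learner chooses sets of vertices and is told whether each set contains an edge. The hypergraph has $n$ vertices and at most $s$ edges, each of size at most $r$, and no edge contains another. The case $r=1$ is group testing. The general case is Torney's complex group testing [14], or equivalently learning an $s$-term $r$-MDNF from membership queries. A learner is *non-adaptive* if it fixes all its queries in advance. Throughout, $r$ and $s$ are fixed, $n$ is large, and hidden constants may depend on $r$ and $s$. We write $d=r+s$.

Non-adaptive algorithms are built from cover free families [2]. Error-correcting versions of these families were studied by D'yachkov, Rykov and Rashad [7] and by Stinson and Wei [13]. Abasi [1] considered a teacher who lies on a constant fraction of the queries. For this purpose he defined the $(n,(s,r),\alpha)$-*dense cover free family* (DCFF), in which every pattern of $s$ zeros and $r$ ones is matched by at least an α-fraction of the vectors. He proved $\alpha\le1/\binom dr$ and gave three constructions of size $O(\log n)$. The densest guarantees half of

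$$CR(s,r)\triangleq\frac{r^rs^s}{d^d}.$$

The largest possible density is known exactly from fractional covering arguments; see Engel [8] and Hajiabolhassan and Moazami [9]. It equals $(1+\frac{d+o(1)}{2n})CR(s,r)$, and it is attained by the family of all vectors of a suitable weight [5]. Every constant density below $CR(s,r)$ is attained by $O(\log n)$ random vectors. We therefore call $CR(s,r)$ the *critical density*.

In this paper we ask what it costs to reach the critical density, and to learn at the corresponding fraction of lies. For $(s,r)=(1,1)$, Hadamard matrices give critical families of linear size [9]. The closest result on learning is due to Spencer and Winkler [12]. They showed that non-adaptive search for one item takes $\Theta(\log n)$ questions if $\alpha<1/4$, takes $\Theta(n)$ questions if $\alpha=1/4$, and is impossible for large $n$ if $\alpha>1/4$.

For general parameters, exact $d$-wise independence gives a critical family, but it needs $\Omega(n^{\lfloor d/2\rfloor})$ vectors. Sampling vectors of a fixed weight gives $O(n^2\log n)$ by the Chernoff bound. We know of no earlier superlinear lower bound.

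We prove (Theorem 13) that for $r\le s$ the smallest DCFF of critical density has size

$$\begin{cases}\Theta(n)&\text{if }s\le2,\\ \Omega(n^{3/2})\text{ and }O(n^2)&\text{if }(s,r)=(3,1),\\ \Theta(n^2)&\text{in all other cases, that is, if }r+s\ge5.\end{cases}$$

For learning we assume $r<s$, as in [1]. The critical fraction of lies is then $\tau=\frac12CR(s-1,r)$. We prove (Theorem 14) that at $\alpha=\tau$ the optimal number of queries of a deterministic non-adaptive learner is

$$\begin{cases}\Theta(n)&\text{if }(s,r)=(2,1)\text{ or }(3,1),\\ \Omega(n^{3/2})\text{ and }O(n^{3/2}\log n)&\text{if }(s,r)=(3,2),\\ \Omega(n^{3/2})\text{ and }O(n^2)&\text{if }(s,r)=(4,1),\\ \Theta(n^2)&\text{in all other cases, that is, if }r+s\ge6.\end{cases}$$

Thus the exponent of $n$ is determined for all pairs but one in each list. We leave that pair open.

Section 2 contains definitions and preliminary results. Section 3 gives three constructions. Section 4 proves the quadratic lower bound, and Section 5 proves the lower bounds for small parameters. Section 6 derives the two main theorems.

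### 1.1 The case $r=1$

Group testing with at most three defectives can tolerate a $2/27$ fraction of lies, and $\Theta(n)$ tests achieve this. With at most five defectives the critical fraction is $128/3125$. Any smaller constant fraction is tolerated with $O(\log n)$ tests, while the critical fraction needs $\Theta(n^2)$ tests, far more than there are items. The exponent stays at 2 for every larger fixed number of defectives.

### 1.2 Proof idea overview

A DCFF is subject only to lower bounds, and only on patterns with exactly $r$ ones. However, a set of fewer than $d$ coordinates can be placed in such a pattern in two ways, in which its moment appears with opposite signs. For $d\ge5$ this bounds the moments of order at most four from both sides, up to errors caused by the unequal weights of the vectors. We bound these errors by the moments themselves, which closes the argument. It follows that a critical family is, on average, almost 4-wise independent. An argument in the style of Welch [15], familiar from lower bounds for small-bias spaces [3], then gives $\Omega(n^2)$. For $d\le4$ we use instead the positivity of a third power sum, an idea that goes back to Sidelnikov [11].

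For the upper bound we start with the character sum sample space of [4, 6]. Its guaranteed density falls just short of critical. We then resample a vanishing fraction of the entries so as to equalize the weights. This makes every two coordinates slightly negatively correlated, which raises the density above the critical value. Since few entries are resampled, no logarithmic factor is lost.

## 2 Definitions and Preliminary Results

### 2.1 Learning from an α-Liar Teacher

An *$s$-term $r$-MDNF* is a disjunction of at most $s$ terms, each a conjunction of between 1 and $r$ variables. We identify a term with its set of variables and use the reduced form, in which no term contains another.

A *family* is a multiset $A$ of vectors in $\{0,1\}^n$, and $N=|A|$ is its size. A deterministic non-adaptive learner asks the queries in some family $A$. It is *α-error tolerant* if it identifies the target whenever at most $\alpha N$ answers are wrong.

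Let $\Delta(A)$ be the minimum of $\Pr_{x\in A}[f(x)\ne g(x)]$ over distinct $s$-term $r$-MDNFs $f,g$. Tolerance is possible exactly when $\Delta(A)N\ge2\lfloor\alpha N\rfloor+1$. Hence

$$\Delta(A)>2\alpha\ \text{ is sufficient, and }\ \Delta(A)>\max\{0,\,2\alpha-1/N\}\ \text{ is necessary.}\tag{1}$$

### 2.2 Dense Cover Free Families

A *pattern* is a pair $(I,J)$ of disjoint subsets of $[n]$. A vector *matches* it if the vector is 1 on $I$ and 0 on $J$.

▶ **Definition 1** ([1]). Let $\delta_A(s,r)$ be the least fraction of $A$ that matches a pattern with $|I|=r$ and $|J|=s$. The family $A$ is an $(n,(s,r),\alpha)$-DCFF if $\delta_A(s,r)\ge\alpha$. The minimum size of such a family is denoted $N(n,(s,r),\alpha)$.

We omit the subscript $A$ when it is clear. Complementing all vectors exchanges $r$ and $s$.

▶ **Lemma 2.** *For every family $A$,*
$$\min\{\delta(s-1,r),\ \delta(s,r-1),\ 2\delta(s,r)\}\le\Delta(A)\le\min\{\delta(s-1,r),\ \delta(s,r-1)\},$$
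*where $\delta(s,r-1)$ is omitted from both sides if $r=1$.*

**Proof.** Let $h$ be a disjunction of $s-1$ variables, and let $M$ be a term on $r$ other variables. Then $h$ and $h\vee M$ differ exactly on a pattern with $s-1$ zeros and $r$ ones. If $r\ge2$ and $M^-$ is $M$ without one variable, then $h\vee M$ and $h\vee M^-$ differ exactly on a pattern with $s$ zeros and $r-1$ ones. This proves the upper bound.

Now let $f\ne g$, and let $M$ be a smallest term that belongs to exactly one of them, say $f$. No term of $g$ is contained in $M$. Indeed, such a term would be smaller than $M$, so it would also belong to $f$, which is reduced. Choose from every term of $g$ a variable outside $M$. Every vector that is 1 on $M$ and 0 on the chosen variables has $f=1$ and $g=0$.

If $g$ has fewer than $s$ terms, these vectors form a fraction at least $\delta(s-1,r)$ of $A$. If $|M|<r$, they form a fraction at least $\delta(s,r-1)$. Otherwise $g$ has $s$ terms, so one of them is not in $f$, and by the choice of $M$ it has size $r=|M|$. The argument then also applies with $f$ and $g$ exchanged. We get two disjoint events, each of probability at least $\delta(s,r)$. ◀

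### 2.3 Moments

Put $p=r/d$ and $q=s/d$, so that $CR(s,r)=p^rq^s$. For $x\in\{0,1\}^n$ and $S\subseteq[n]$ define

$$z_i=\frac{x_i-p}{\sqrt{pq}},\qquad \bar z=\frac1n\sum_{i=1}^nz_i,\qquad z_S=\prod_{i\in S}z_i,\qquad \mu_S=E[z_S].$$

Unless stated otherwise, $E$ is over a uniform $x\in A$. Primes denote independent copies of $x$, and "avg" denotes an average over indices. Each $|z_i|$ lies between two positive constants, and

$$z_i^2=1+\kappa z_i,\qquad\text{where }\kappa=(q-p)/\sqrt{pq}.\tag{2}$$

The *coefficients* of a pattern $(I,J)$ are $c_i=\sqrt{q/p}$ for $i\in I$ and $c_i=-\sqrt{p/q}$ for $i\in J$. Write $c_T=\prod_{i\in T}c_i$. Then $1+c_iz_i$ equals $x_i/p$ on $I$ and $(1-x_i)/q$ on $J$, so

$$\frac{\Pr[x\text{ matches }(I,J)]}{p^{|I|}q^{|J|}}=E\prod_{i\in I\cup J}(1+c_iz_i)=\sum_{T\subseteq I\cup J}c_T\mu_T.\tag{3}$$

If $|I|=r$ and $|J|=s$, then

$$\sum_ic_i=0,\qquad\sum_ic_i^2=d,\qquad\sum_{i<j}c_ic_j=-d/2.\tag{4}$$

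The next lemma is Plotkin's averaging argument. Part (a) follows from [9], and we include its short proof.

▶ **Lemma 3.**

*(a) Every family has $\delta(s,r)\le\left(1+\frac{d+o(1)}{2n}\right)CR(s,r)$.*

*(b) If $\delta(s,r)\ge(1-\epsilon)CR(s,r)$ with $0\le\epsilon\le1$, then $E[\bar z^2]=O(\epsilon+1/n)$.*

**Proof.** Write $(a)_k$ for the falling factorial. Among the patterns with $r$ ones and $s$ zeros, a vector of weight $tn$ matches the fraction
$$\frac{(tn)_r\,(n-tn)_s}{(n)_d}=t^r(1-t)^s+\frac{\psi(t)}n+O(n^{-2}).$$
Here $\psi$ is a polynomial with
$$\psi(p)=p^rq^s\left(\binom d2-\frac1p\binom r2-\frac1q\binom s2\right)=p^rq^s\,\frac d2.$$
The mean of this fraction over $A$ is at least $\delta(s,r)$. On $[0,1]$ we have $t^r(1-t)^s\le p^rq^s-\Omega((t-p)^2)$. So the maximizing $t$ tends to $p$, which gives (a). Since $t-p=\sqrt{pq}\,\bar z$, taking the mean gives (b). ◀

## 3 Critical Dense Cover Free Family Constructions

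Table 1 summarizes the constructions. Deleting coordinates does not decrease any $\delta$, so we may increase $n$ by a constant factor when convenient.

**Table 1** The three constructions.

| Constr. | Parameters $(s,r)$ of the DCFF | Size | Used to learn |
|---|---|---|---|
| I | $(1,1),(2,1),(2,2)$ | $O(n)$ | 2-term and 3-term 1-MDNF |
| II | all | $O(n^2)$ | $(s+1)$-term $r$-MDNF, $r\le s$ |
| III | $(2,2)$ | $O(n^{3/2}\log n)$ | 3-term 2-MDNF |

### 3.1 First Construction

This construction uses two classical designs.

▶ **Theorem 4.** *There are families of size $O(n)$ such that, respectively,*

*(a) $\delta(1,1)>1/4$, $\delta(2,1)>1/8$ and $\delta(2,2)>1/16$;*

*(b) $\delta(2,1)>4/27$ and $\delta(3,1)>2/27$.*

**Proof.** (a) Identify $[n]$ with $\mathbb F_2^m$, and let $H$ consist of the $2n-2$ non-constant affine functions. Take $p=1/2$. Then $\mu_S=0$ when $|S|$ is odd. When $|S|$ is even,

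$$\mu_S=1\ \text{ if the points of $S$ sum to zero, and }\ \mu_S=-\tfrac1{n-1}\ \text{ otherwise.}\tag{5}$$

Two distinct points never sum to zero. Hence for each of the three types of pattern, the right side of (3) is at least $1+1/(n-1)$.

(b) Let $v_1,\dots,v_n$ represent the one-dimensional subspaces of $\mathbb F_3^m$. For each $u\in\mathbb F_3^m$, take the vector with $x_i=1$ if and only if $\langle u,v_i\rangle=0$. The event $x_i=1$ has probability $1/3$. On this hyperplane every other $\langle u,v_j\rangle$ is a non-zero linear form in $u$.

Two such forms are both non-zero with probability at least $4/9$. Three are all non-zero with probability at least $4/9$ if two of them are proportional, $8/27$ if they are independent, and $2/9$ otherwise. The vector given by $u=0$ matches none of these patterns, so deleting it makes the inequalities strict. ◀

### 3.2 Second Construction

We use Weil's bound [10, Theorem 5.41]. Let $\chi$ be a multiplicative character of $\mathbb F_Q$ of order $d>1$. If a monic polynomial $f$ has $k\ge1$ distinct roots in its splitting field and is not a $d$th power, then $|\sum_{v\in\mathbb F_Q}\chi(f(v))|\le(k-1)\sqrt Q$.

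The following is the sample space of [4, 6], with shifts added to control the weights.

▶ **Lemma 5.** *Let $Q\equiv1\pmod d$ be a prime power with $n\le Q\le n^3$. There is a family $B$ of size $Q$ such that $|\mu_S|=O(Q^{-1/2})$ for $1\le|S|\le d+1$, and every vector of $B$ has $|\bar z|\le n^{-1/3}$.*

**Proof.** Write $\chi(v)=\zeta^{\ell(v)}$ for $v\neq0$, where $\zeta$ is a primitive $d$th root of unity and $\ell(v)\in\mathbb Z_d$. Put $\ell(0)=0$. Take distinct $a_1,\dots,a_n\in\mathbb F_Q$ and shifts $h_1,\dots,h_n\in\mathbb Z_d$. For each $v\in\mathbb F_Q$ define a vector by
$$x_i=1\iff\ell(v+a_i)+h_i\in\{0,\dots,r-1\}.$$

As a function of $\ell(v+a_i)\in\mathbb Z_d$, the value $z_i$ has mean zero. It is therefore a combination of non-trivial characters of $\mathbb Z_d$ with bounded coefficients. So, except at $|S|$ values of $v$, the product $z_S$ is a bounded combination of the functions $\chi\left(\prod_{i\in S}(v+a_i)^{e_i}\right)$ with $1\le e_i<d$. Weil's bound gives the first claim for any shifts.

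Now choose the shifts uniformly at random. Each vector then has independent entries of mean $p$. By Hoeffding's inequality, the second claim fails with probability at most $2Q\exp(-\Omega(n^{1/3}))<1$. ◀

The powers of a fixed prime congruent to 1 modulo $d$ supply a suitable $Q$ within a constant factor of any desired value.

▶ **Theorem 6.** *For all $r,s\ge1$ and every constant $b<d/2$, there is a family of size $O(n^2)$ with*
$$\delta(s,r)\ge(1+b/n)\,p^rq^s,\qquad\delta(s+1,r-1)>p^{r-1}q^{s+1},\qquad\delta(s+1,r)>p^rq^{s+1}.$$

**Proof.** Take $B$ from Lemma 5 with $Kn^2\le Q=O(Kn^2)$. The constant $K$ is chosen at the end, and the hidden constants below do not depend on it. Put $\beta=n^{-1/4}$ and $\xi=n^{-3/4}$.

Independently for every entry of every vector of $B$, with probability $\beta$ replace the entry by a fresh bit of mean
$$p-\sqrt{pq}\,(\bar z+\xi)/\beta,$$
where $\bar z$ refers to the original vector. This mean is $p+o(1)$, so it is a valid probability. Let $A$ be the resulting family and $\mu_S$ its moments.

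The new value of $z_i$ has expectation $(1-\beta)z_i-\bar z-\xi$. Thus the expectation of $\mu_S$ over the resampling is $E_{x\in B}[P_S]$, where
$$P_S=\prod_{i\in S}\big((1-\beta)z_i-\bar z-\xi\big).$$

Let $1\le|S|\le d+1$. By (2), $P_S$ is a multilinear polynomial in $z$ of degree at most $d+1$, and the absolute values of its coefficients sum to $O(1)$. By Lemma 5, $E_{x\in B}[P_S]$ is within $O(Q^{-1/2})$ of the constant term $m_S$ of this polynomial.

The constant term is the expectation of $P_S$ when the $x_i$ are independent of mean $p$. Hence $m_S=-\xi$ for $|S|=1$, and
$$m_S=-\frac{2(1-\beta)}n+\frac1n+\xi^2=-\frac{1+o(1)}n\qquad\text{for }|S|=2.$$
For independent bits, a monomial in the expansion of $z_T\bar z^j$ has non-zero expectation only if every index occurs at least twice. Such a monomial uses at most $(j-|T|)/2$ indices outside $T$. So the expectation of $z_T\bar z^j$ is $O(n^{-(|T|+j)/2})$. Since $\xi\le n^{-1/2}$, we get $m_S=O(n^{-3/2})$ for $|S|\ge3$.

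Next, $\mu_S$ is an average of $Q$ independent bounded variables. Each differs from its original value with probability $O(\beta)$, and so has variance $O(\beta)$. By Bernstein's inequality, $\mu_S$ deviates from its expectation by more than $Q^{-1/2}$ with probability $\exp(-\Omega(n^{1/4}))$. By the union bound, there is an outcome with
$$\mu_S=m_S+O(Q^{-1/2})\qquad\text{for all }1\le|S|\le d+1.$$

For a pattern with $r$ ones and $s$ zeros, (4) shows that the right side of (3) equals
$$1+\frac{d/2+o(1)+O(K^{-1/2})}n.$$
This is at least $1+b/n$ if $K$ is large enough. The other two types of pattern have $\sum_ic_i<0$. For them the right side of (3) is $1-\xi\sum_ic_i+O(1/n)>1$. ◀

### 3.3 Third Construction

The family $H$ has $\delta(3,1)=0$, so by Lemma 2 it cannot be used to learn 3-term 2-MDNF. We repair this by combining about $\sqrt n\log n$ copies of $H$.

▶ **Theorem 7.** *There is a family of size $O(n^{3/2}\log n)$ with $\delta(2,2)>1/16$, $\delta(3,1)>1/16$ and $\delta(3,2)>1/32$.*

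**Proof.** Let $n=2^m$, $p=1/2$ and $L=\lceil K\sqrt n\log n\rceil$ for a large constant $K$. Let $B$ be the union of $L$ copies of $H$, with the coordinates of each copy permuted independently at random.

A given 4-set sums to zero in a given copy with probability $1/(n-3)$. So the probability that some 4-set does so in nine copies is at most $n^4(L/(n-3))^9=o(1)$. Fix an outcome in which none does. The odd moments of $B$ vanish, and by (5),
$$\mu_S=-\tfrac1{n-1}\quad(|S|=2),\qquad-\tfrac1{n-1}\le\mu_S\le\tfrac8L\quad(|S|=4).$$

Now change each 1 in $B$ to 0, independently with probability $\beta=1/(4\sqrt n)$. Put $\gamma=(1-\beta)/(1+\beta)$. The expected fraction of vectors that match $(I,J)$, multiplied by $2^{|I|+|J|}$, is
$$(1-\beta)^{|I|}(1+\beta)^{|J|}\;E_{x\in B}\prod_{i\in I}(1+z_i)\prod_{j\in J}(1-\gamma z_j).$$
For $|I|=|J|=2$ this is at least
$$(1-\beta^2)^2\left(1+\frac{4\gamma-1-2\gamma^2}{n-1}\right)=1+\frac{7/8-o(1)}n.$$
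For $|J|=3$ and $|I|\in\{1,2\}$ it is at least $1+\beta-O(1/L+1/n)=1+(1-o(1))\beta$.

In each case the expected fraction exceeds the required value by more than $1/(32n)$. The actual fraction is an average of $\Theta(nL)$ independent indicators, each of variance $O(\beta)$. By Bernstein's inequality, it deviates by $1/(32n)$ with probability $\exp(-\Omega(L/(n\beta)))=n^{-\Omega(K)}$. A union bound over the $O(n^5)$ patterns completes the proof. ◀

## 4 A Quadratic Lower Bound

In this section and in Lemma 11, $A$ is a family of size $N$ with

$$\delta(s,r)\ge(1-\epsilon)CR(s,r),\qquad\epsilon\ge0,\qquad\theta\triangleq\epsilon+1/n.$$

We may assume that $\theta$ is below a small constant, since otherwise the claims are trivial. By Lemma 3(b),

$$E[\bar z^2]=O(\theta),\qquad E|\bar z|=O(\sqrt\theta).\tag{6}$$

Define
$$\nu_T=E[\bar z\,z_T],\qquad R_S=\theta+\sum_{\emptyset\ne T\subseteq S}|\nu_T|.$$
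Let $\tilde\mu_S=\mu_S$ for $|S|\ge2$, and $\tilde\mu_S=\mu_S-E[\bar z]$ for $|S|=1$.

▶ **Lemma 8.** *If $1\le|S|\le d-1$, then $|\tilde\mu_S|=O(R_S)$. If $|S|=d$ and $s$ is odd, then $\mu_S\le O(R_S)$.*

**Proof.** Take a pattern on $S$ with at most $r$ ones and at most $s$ zeros, and put $\lambda=\sum_{i\in S}c_i$. Complete it to $r$ ones and $s$ zeros by choosing $d-|S|$ further indices independently and uniformly from $[n]$.

With probability $1-O(1/n)$ all $d$ indices are distinct, and then the middle expression of (3) is at least $1-\epsilon$. Otherwise it is still non-negative. Averaging over a new index with coefficient $c$ replaces its factor by $1+c\bar z$. By (4) the new coefficients sum to $-\lambda$, so the product of these factors is $1-\lambda\bar z+O(\bar z^2)$. By (6),
$$E\Big[(1-\lambda\bar z)\prod_{i\in S}(1+c_iz_i)\Big]\ge1-O(\theta).$$
Expand the product and distribute the term $-\lambda E[\bar z]$ among the singletons. This gives

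$$\sum_{\emptyset\ne T\subseteq S}c_T\tilde\mu_T\ge-O(R_S).\tag{7}$$

We use induction on $k=|S|$. The terms of (7) with $T\ne S$ are $O(R_S)$, so $c_S\tilde\mu_S\ge-O(R_S)$. The sign of $c_S$ is $(-1)^j$, where $j$ is the number of zeros in the pattern. We may choose any $j$ with $\max\{0,k-r\}\le j\le\min\{s,k\}$. For $1\le k\le d-1$ this range contains two consecutive integers, so both signs occur. For $k=d$ we have $j=s$, and $c_S<0$ when $s$ is odd. ◀

By (6), both $R_S$ and $|E[\bar z]|$ are $O(\sqrt\theta)$. Hence:

▶ **Corollary 9.** *If $1\le|S|\le d-1$, then $|\mu_S|=O(\sqrt\theta)$. If $|S|=d$ and $s$ is odd, then $\mu_S\le O(\sqrt\theta)$.*

For the quadratic bound we must improve $\sqrt\theta$ to $\theta$. We do this in mean square.

▶ **Theorem 10.** *If $d\ge5$, then $N=\Omega\big((\epsilon+1/n)^{-2}\big)$.*

**Proof.** Let $W_k=\operatorname{avg}_{|S|=k}\mu_S^2$ and $V_k=\operatorname{avg}_{|S|=k}\nu_S^2$, and put
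$$W=\theta^2+W_2+W_3+W_4.$$
Since $4\le d-1$, squaring and averaging Lemma 8 gives

$$W=O(\theta^2+V_1+V_2+V_3+V_4).\tag{8}$$

Let $\rho=\frac1n\sum_iz_iz_i'$, which is bounded. Then
$$E[\rho^4]=\operatorname{avg}_{i\in[n]^4}\big(E[z_{i_1}z_{i_2}z_{i_3}z_{i_4}]\big)^2.$$
Tuples with four distinct indices contribute at most $W_4$. By (2), tuples with exactly three distinct indices contribute $O(W_2+W_3)$. The other tuples form an $O(n^{-2})$ fraction. Therefore

$$E[\rho^4]=O(W).\tag{9}$$

We now bound each $V_k$ in terms of $W$. For $k\in\{2,3,4\}$,
$$V_k\le2\operatorname{avg}_{i\in[n]^k}\big(E[\bar z\,z_{i_1}\cdots z_{i_k}]\big)^2=2E[\bar z\,\bar z'\rho^k]\le2E[\bar z^2]\sqrt{E[\rho^{2k}]}=O(\theta\sqrt W).$$
Here we used the Cauchy–Schwarz inequality, the bound $\rho^{2k}=O(\rho^4)$, and (6) and (9).

For $k=1$, let $\Lambda$ be the largest eigenvalue of the Gram matrix $(E[z_iz_j])_{i,j}$. Its diagonal is bounded, and its off-diagonal part has Frobenius norm at most $n\sqrt{W_2}$. So $\Lambda\le O(1)+n\sqrt{W_2}$, and
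$$V_1=\frac1n\sum_i\big(E[\bar z\,z_i]\big)^2\le\frac\Lambda nE[\bar z^2]=O(\theta\sqrt W).$$

Since $\theta\le\sqrt W$, inequality (8) becomes $W=O(\theta\sqrt W)$. Hence $W=O(\theta^2)$.

Finally, with probability $1/N$ the copies $x$ and $x'$ are the same member of $A$, and then $\rho=\frac1n\sum_iz_i^2=\Omega(1)$. Thus $\Omega(1/N)\le E[\rho^4]=O(\theta^2)$. ◀

## 5 Lower Bounds for Small Parameters

The next lemma needs only a one-sided bound on the moments of order $k$.

▶ **Lemma 11.** *Let $k\in\{2,4\}$ and $k\le d$. If $\mu_S\le O(\sqrt\theta)$ for all $S$ of size $k$, then*
$$N^{-2}=O(\theta^3+\theta n^{-k/2}).$$

**Proof.** Let $c_1,\dots,c_d$ be the coefficients of a pattern with $r$ ones and $s$ zeros. For $i\in[n]^d$ put
$$F(i)=E\prod_{j=1}^d(1+c_jz_{i_j})-1.$$
If $t$ is the fraction of ones in $x$, then $\operatorname{avg}F=E[t^r(1-t)^s]/(p^rq^s)-1\le0$. Also $F\ge-\epsilon$ on tuples of distinct indices, and $F\ge-1$ everywhere. Hence $\operatorname{avg}|F|=O(\theta)$.

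Let $\mathcal A_j$ be the operator that averages over $i_j$. Put
$$y_i=z_i-\bar z,\qquad w=\prod_{j>k}(1+c_j\bar z)\ge0,\qquad G(i_1,\dots,i_k)=E[w\,y_{i_1}\cdots y_{i_k}].$$
Then
$$(1-\mathcal A_1)\cdots(1-\mathcal A_k)\,\mathcal A_{k+1}\cdots\mathcal A_d\,F=c_1\cdots c_k\,G.$$
Averaging does not increase the mean absolute value, so $\operatorname{avg}|G|=O(\theta)$.

By (6), $G=E[z_{i_1}\cdots z_{i_k}]+O(\sqrt\theta)$. So by assumption $G\le O(\sqrt\theta)$ when the indices are distinct. By (2) and Corollary 9, the same holds when $k=4$ and there are exactly three distinct indices. The other tuples form an $O(n^{-k/2})$ fraction, and $G$ is bounded. Writing $G_+=\max\{G,0\}$, we get
$$\operatorname{avg}G_+^3\le O(\theta)\operatorname{avg}|G|+O(n^{-k/2})=O(\theta^2+n^{-k/2}).$$

Since $k$ is even,
$$\operatorname{avg}G^3=E\Big[ww'w''\Big(\frac1n\sum_iy_iy_i'y_i''\Big)^k\Big]\ge0.$$
Therefore $\operatorname{avg}|G|^3\le2\operatorname{avg}G_+^3$. Similarly,
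$$\operatorname{avg}G^2=E\Big[ww'\Big(\frac1n\sum_iy_iy_i'\Big)^k\Big]\ge\frac1NE\big[w^2(1+\kappa\bar z-\bar z^2)^k\big]=\frac{1-O(\sqrt\theta)}N.$$
Here we kept only the pairs in which $x$ and $x'$ are the same member of $A$, and used (2) and (6). The lemma follows from $(\operatorname{avg}G^2)^2\le\operatorname{avg}|G|\cdot\operatorname{avg}|G|^3$. ◀

We now collect the lower bounds in a form that allows for the rounding loss in (1).

▶ **Corollary 12.** *Suppose $\delta(s,r)>0$ and $\delta(s,r)\ge CR(s,r)-1/N$. Then:*

*(a) $N=\Omega(n)$.*

*(b) If $(s,r)=(3,1)$, then $N=\Omega(n^{3/2})$.*

*(c) If $(s,r)=(2,2)$ and also $\delta(3,1)\ge1/16-1/N$, then $N=\Omega(n^{3/2})$.*

*(d) If $d\ge5$, then $N=\Omega(n^2)$.*

**Proof.** Since $\delta(s,r)>0$, no two coordinates agree on all of $A$, so $N\ge\log_2n$. We have $\theta=O(1/N+1/n)$.

By Corollary 9, Lemma 11 applies with $k=2$; if $d=2$ we use that $s=1$ is odd. For $N\le n$ it gives $N^{-2}=O(N^{-3}+(Nn)^{-1})$. Since $N\to\infty$, this proves (a).

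Consequently $\theta=O(1/n)$, and Theorem 10 gives (d).

For (b) and (c), by Lemma 11 with $k=4$ it suffices to show that $\mu_S\le O(\sqrt\theta)$ for $|S|=4$. In case (b) this is Corollary 9. In case (c) we have $p=1/2$. Apply (3) to a pattern on $S$ with three zeros and one 1. The left side is at least $1-O(\theta)$. On the right side $c_S=-1$, and the terms with $1\le|T|\le3$ are $O(\sqrt\theta)$ by Corollary 9. ◀

## 6 Error Tolerant Learning at the Critical Fraction

We first state the result for dense cover free families.

▶ **Theorem 13.** *Fix $1\le r\le s$. Then $N(n,(s,r),CR(s,r))$ is $\Theta(n)$ if $s\le2$, is $\Omega(n^{3/2})$ and $O(n^2)$ if $(s,r)=(3,1)$, and is $\Theta(n^2)$ if $d\ge5$. Moreover, for $d\ge5$:*

*(a) For every real constant $b<d/2$, the minimum size at density $(1+b/n)CR(s,r)$ is $\Theta(n^2)$. For constant $b>d/2$ and large $n$, no such family exists.*

*(b) For $1/n\le\epsilon\le1/\sqrt n$, the minimum size at density $(1-\epsilon)CR(s,r)$ is $\Theta(\epsilon^{-2})$.*

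**Proof.** At the critical density, the upper bounds are Theorems 4 and 6, and the lower bounds are Corollary 12. Part (a) follows from Theorems 6 and 10 and Lemma 3(a). In part (b), the lower bound is Theorem 10. The upper bound follows from (3) and Lemma 5, with $Q=\Theta(\epsilon^{-2})$ sufficiently large. ◀

We can now prove the result on learning.

▶ **Theorem 14.** *Fix $1\le r<s$ and let $\tau=\frac12CR(s-1,r)$. Consider deterministic non-adaptive α-error tolerant learning of $s$-term $r$-MDNF. For constant $\alpha<\tau$ it takes $\Theta(\log n)$ queries, and for constant $\alpha>\tau$ it is impossible for large $n$. For $\alpha=\tau$ the optimal number of queries is*

1. *$\Theta(n)$ if $(s,r)=(2,1)$ or $(3,1)$;*
2. *$\Omega(n^{3/2})$ and $O(n^{3/2}\log n)$ if $(s,r)=(3,2)$;*
3. *$\Omega(n^{3/2})$ and $O(n^2)$ if $(s,r)=(4,1)$;*
4. *$\Theta(n^2)$ if $r+s\ge6$.*

**Proof.** We apply Lemma 3 and Sections 3–5 to the pair $(s-1,r)$. Thus $p=r/(r+s-1)\le1/2\le q$ and $2\tau=p^rq^{s-1}$. In particular,

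$$p^{r-1}q^s\ge2\tau\qquad\text{and}\qquad2p^rq^s\ge2\tau.\tag{10}$$

Every learner needs $N\ge\log_2n$ queries.

Let $\alpha<\tau$, and take $O(\log n)$ random vectors with independent entries of mean $p$. By (10) and the Chernoff bound, with positive probability all the quantities on the left side of Lemma 2 exceed $2\alpha$. This suffices by (1).

Let $\alpha>\tau$. Then (1) and Lemma 2 require $\delta(s-1,r)>2\alpha-1/\log_2n$, which contradicts Lemma 3(a) for large $n$.

Now let $\alpha=\tau$. By (10) and Lemma 2, the family of Theorem 6 with $b=1/2$ has $\Delta>2\tau$. So $O(n^2)$ queries always suffice. For $(s,r)=(2,1)$, $(3,1)$ and $(3,2)$, the value $2\tau$ is $1/4$, $4/27$ and $1/16$. By Lemma 2, the families of Theorems 4(a), 4(b) and 7, respectively, have $\Delta>2\tau$. This proves all the upper bounds.

Conversely, by (1) and Lemma 2, the queries of any τ-error tolerant learner satisfy
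$$\delta(s-1,r)>\max\{0,\ CR(s-1,r)-1/N\}.$$
For $(s,r)=(3,2)$ they also satisfy $\delta(3,1)>1/16-1/N$. Parts (a), (c), (b) and (d) of Corollary 12 give the lower bounds in cases 1, 2, 3 and 4, respectively. ◀
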